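\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ldet}{ldet}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\zS}{z_{\mathcal{S}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Augmenting the generalized factorization bound\\ beyond the least eigenvalue}
\author{Claude}
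\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machado, Fampa, Lee and Ponte strengthened the factorization bound for the generalized maximum-entropy sampling problem (GMESP) by subtracting $\psi I$ from the covariance matrix $C$. They proved that the bound is nonincreasing in $\psi$ up to the least eigenvalue $\lambda_n(C)$, where their construction ends. We continue it to every $\psi\ge0$, and we prove that the relaxation stays convex when $C-\psi I$ is indefinite. When $s$ of $n$ variables are selected and $t$ eigenvalues are counted, monotonicity persists up to $\lambda_{n-s+t}(C)$, with an explicit rate, and this index is best possible. Minimizing over $\psi$ gives a convex relaxation, in the original $n$ variables, that is exact for every positive-semidefinite $C$ and dominates both the augmented bound and the spectral bound. It exceeds no bound in a broad class of semidefinite relaxations, which contains scaled glinx, by more than $3t$. On suitable instances, it is below the best of the augmented, spectral, scaled glinx and GNLP-Id bounds by nearly $t\log(s/t)$, which is within $t$ of the most that any valid bound can gain.
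\end{abstract}

\section{Introduction}\label{sec:intro}

Fix integers $1\le t\le s<n$ and a positive-semidefinite matrix $C$ of order $n$ and rank at least $t$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$. Put $N:=\{1,\ldots,n\}$ and $\kappa:=s-t$, and write $\lambda_j(A)$ for the $j$-th greatest eigenvalue of a symmetric matrix $A$. The \emph{generalized maximum-entropy sampling problem} is
\begin{equation}\tag{GMESP}\label{GMESP}
\textstyle z:=\max\left\{\sum_{j=1}^t\log\lambda_j(C[S,S])~:~S\subset N,~|S|=s\right\}.
\end{equation}
The case $t=s$ is the maximum-entropy sampling problem (MESP). Both problems are solved by branch-and-bound (B\&B), which calls for good upper bounds on $z$. The simplest one is the \emph{spectral bound} $\zS:=\sum_{j=1}^t\log\lambda_j$. Others come from maximizing a concave function over
\[
\cX:=\{x\in[0,1]^n:\e^\top x=s\}.
\]
Such a relaxation is \emph{exact} if its objective equals that of \ref{GMESP} at all binary points of $\cX$. One bound \emph{dominates} another if it is never greater.

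For positive-definite $C$ and $0\le\psi\le\lambda_n$, \citet{MFLP} use a factorization $C-\psi I=FF^\top$ to build the relaxation DDGFact$^+$. We write $z_\psi$ for its value. Their monotonicity theorem states that $z_\psi$ is nonincreasing on $[0,\lambda_n]$. They also prove that DDGFact$^+$ with $\psi=\lambda_n$ is exact if $\lambda_n$ has multiplicity at least $n-t$, and that
\begin{equation}\label{eq:old}
\textstyle z_\psi-\zS\le t\log(s/t)-\frac{t\psi}{s}\sum_{j=t+1}^s\frac1{\lambda_j}\,.
\end{equation}
The right-hand side is positive when $t<s$, and they show that $z_{\lambda_n}>\zS$ does occur.

The restriction $\psi\le\lambda_n$ is needed for $F$ to exist. It has a price: a single small eigenvalue of $C$ disables the augmentation, although \ref{GMESP} ignores the $\kappa$ least eigenvalues of $C[S,S]$. Our aim is to remove this restriction.

\medskip
\noindent{\bf Organization and contributions.}

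First, in Section~\ref{sec:def}, we define $z_\psi$ for all $\psi\ge0$, using the positive eigenvalues of the matrix $\Diag(x)^{1/2}(C-\psi I)\Diag(x)^{1/2}$. The objective still costs one symmetric eigenvalue decomposition, and we prove that it is still concave. Its pointwise minimum over $\psi$ gives a convex relaxation, with value $z_*$, that is exact with no assumption on $C$ (Theorem~\ref{thm:concave}).

Second, in Section~\ref{sec:mono}, we extend the monotonicity theorem from $[0,\lambda_n]$ to $[0,\lambda_{n-\kappa}]$, and we quantify the decrease (Theorem~\ref{thm:mono}). In particular, if $\sigma$ is the sum of the $s$ greatest diagonal entries of $C$, then
\begin{equation}\label{eq:gain}
\textstyle z\le z_*\le z_{\lambda_{n-\kappa}}\le z_{\lambda_n}-\frac t\sigma\sum_{j=n-\kappa+1}^n(\lambda_j-\lambda_n).
\end{equation}
For no triple $(n,s,t)$ can the index $n-\kappa$ be lowered. Section~\ref{sec:dual} supplies the supergradients and the variable-fixing rule needed in B\&B, and it shows how to search over $\psi$.

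Third, in Section~\ref{sec:spectral}, we show that at $\psi=\lambda_{t+1}$ the right-hand side of \eqref{eq:old} can be replaced by an explicit \emph{nonpositive} number (Theorem~\ref{thm:spectral}). If $\lambda_t>\lambda_{t+1}$, this number is negative unless $\zS=z$.

Finally, Section~\ref{sec:ext} treats the bounds of \citet{PAFL}, which use a matrix variable. Over their feasible set, no concave objective that is valid on all rank-$t$ orthogonal projectors gives a bound below $z_*-3t$ (Theorem~\ref{thm:universal}). In the other direction, their scaled glinx and GNLP-Id bounds can exceed $z_*$ by an arbitrary amount, on instances where DDGFact$^+$ exceeds $z_*$ by nearly $t\log(s/t)$ (Theorem~\ref{thm:separation}). We do not claim that $z_*$ itself dominates glinx, but mixing the objectives gives one convex relaxation that dominates all of these bounds. Section~\ref{sec:outlook} lists open questions, and Appendix~\ref{sec:app} holds three postponed proofs.

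\medskip
\noindent{\bf Literature.}

The spectral bound for \ref{GMESP} is due to \citet{LL}. The factorization bound for MESP goes back to \citet{Nikolov}; see \citet{SK} for a derivation by majorization. \citet{PFL} carried it over to \ref{GMESP}, where it is $z_0$. Augmentation was invented by \citet{Li} for MESP, and its extension in \citep{MFLP} is the work closest to ours. The matrix $I+\Diag(x)^{1/2}(C/\psi-I)\Diag(x)^{1/2}$ also underlies the NLP-Id bound for MESP. Its log-determinant is concave for $0<\psi\le\lambda_n$ and for $\psi\ge\lambda_1$; see \citep{AFLLP}. We work with a different function of this matrix, mainly for $\psi$ between these two ranges.

Our concavity lemma has classical relatives. Its case $k=0$ was used for sparse principal component analysis by \citet{dABEG}, and the general case is closely related to the trace-minimization principle for definite pencils of \citet{KSV}. We give a direct proof.

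\medskip
\noindent{\bf Further notation.}
The symmetric and the positive-semidefinite matrices of order $n$ form $\Sym^n$ and $\Sym^n_+$, with the Loewner order $\preceq$ and inner product $A\bullet B:=\tr(AB)$. The vector $\lambda(A)$ lists the eigenvalues of $A$ in nonincreasing order. We set $a_+:=\max\{a,0\}$, and we apply this to the components of a vector and to the eigenvalues of a symmetric matrix. The all-ones vector is $\e$, and $\mathbb I_q\in\R^n$ consists of $q$ ones followed by zeros. We put $\log0:=-\infty$. We use three standard facts about $A,A'\in\Sym^n$ and $V\in\R^{n\times n}$.
\begin{itemize}
\item[(F1)] If $\lambda_j(A)\le0$, then $\lambda_j(V^\top AV)\le0$; the same holds with $\ge$ (inertia).
\item[(F2)] If $X=VV^\top$, then $V^\top AV$ and $X^{1/2}AX^{1/2}$ have the same spectrum, that of $AX$.
\item[(F3)] $\lambda_{j+k}(A+A')\le\lambda_j(A)+\lambda_{k+1}(A')$ (Weyl).
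\end{itemize}

\section{Augmenting with an indefinite shift}\label{sec:def}

In this section, we express the function behind the factorization bound through tail sums of eigenvalues. We then show that the tail sums of the \emph{positive} eigenvalues are concave, whatever the shift.

\subsection{Tail sums}

Let $y\in\R^n_+$ be nonincreasing, and put $T_k(y):=\sum_{j>k}y_j$ and $y_0:=+\infty$. By \citep[Lem.~13]{Nikolov}, exactly one $\iota\in\{0,\ldots,t-1\}$ satisfies
\[
y_\iota>\bar y\ge y_{\iota+1},\qquad\text{where }\bar y:=T_\iota(y)/(t-\iota).
\]
Let $p_j:=\max\{y_j,\bar y\}$ for $j=1,\ldots,t$. Nikolov's function is
\[
\textstyle\phi_t(y):=\sum_{j=1}^\iota\log y_j+(t-\iota)\log\bar y=\sum_{j=1}^t\log p_j\,.
\]
For \emph{weights} $0=g_0<g_1\le\cdots\le g_t$, let
\[
\textstyle L_g(y):=\sum_{k=0}^{t-1}(g_{k+1}-g_k)T_k(y)-\sum_{j=1}^t(1+\log g_j).
\]
The next lemma is essentially the duality theory of \citep{Nikolov}, in the form that we need.

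\begin{lemma}[Properties of $\phi_t$]\label{lem:phi}
Let $y,y'\in\R^n_+$ be nonincreasing.
\begin{enumerate}
\item[($i$)] The vector $(p,0)\in\R^n$ majorizes $y$, and $\bar y=\min_{0\le k<t}T_k(y)/(t-k)$. Hence $\exp\phi_t$ is continuous, and $\phi_t(\alpha y)=\phi_t(y)+t\log\alpha$ for $\alpha>0$.
\item[($ii$)] $\sum_{j\le t}\log y_j\le\phi_t(y)\le t\log(T_0(y)/t)$, with equality on the left if $y_{t+1}=0$.
\item[($iii$)] $\phi_t(y)=\inf_gL_g(y)$. If $\bar y>0$, the infimum is attained at $g_j=1/p_j$.
\item[($iv$)] Let $\Delta\ge0$ and $c>0$. If $T_0(y)\le c$ and $T_k(y')\le T_k(y)-\Delta$ for $0\le k<t$, then $\phi_t(y')\le\phi_t(y)-t\Delta/c$. In particular, $\phi_t$ is componentwise nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le k<t$, we have
\begin{equation}\label{eq:tails}
\textstyle\sum_{k<j\le t}p_j\le T_k(y),\quad\text{with equality if }k\le\iota.
\end{equation}
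The equality is the definition of $\bar y$. For $k>\iota$, we have $T_k(y)=(t-\iota)\bar y-\sum_{\iota<j\le k}y_j\ge(t-k)\bar y$, which is the inequality. Part ($i$) follows from \eqref{eq:tails} and $p_j\ge\bar y$. The inequalities in ($ii$) follow from $p_j\ge y_j$ and from $\sum_jp_j=T_0(y)$. If $y_{t+1}=0$, then $\bar y\le T_{t-1}(y)=y_t$, so $p_j=y_j$ for all $j\le t$.

By \eqref{eq:tails} and summation by parts,
\[
\textstyle L_g(y)\ge\sum_{j\le t}(g_jp_j-1-\log g_j)\ge\sum_{j\le t}\log p_j\,.
\]
The first inequality is tight when $g_{\iota+1}=\cdots=g_t$. If $\bar y>0$, both are therefore tight at $g_j=1/p_j$. If $\bar y=0$, take $g_j=1/y_j$ for $j\le\iota$, and let the common value of the other weights grow; then $L_g(y)\to-\infty$. This proves ($iii$).

In ($iv$), we have $L_g(y')\le L_g(y)-g_t\Delta$ for all $g$. If $\bar y=0$, this gives $\phi_t(y')=-\infty$. Otherwise, take $g_j=1/p_j$, for which $g_t=1/\bar y\ge t/c$ by ($i$).
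\end{proof}

\begin{lemma}[Concavity of positive tail sums]\label{lem:tail}
For every $A\in\Sym^n$ and $0\le k<n$, the function
\[
\textstyle R_k(X):=\sum_{j>k}\lambda_j(X^{1/2}AX^{1/2})_+
\]
is concave and Loewner-nondecreasing on $\Sym^n_+$. More precisely, let $\mathcal Z_k:=\{Z\in\Sym^n_+:\lambda_{k+1}(A-Z)\le0\}$. Then $R_k(X)\le Z\bullet X$ for all $X\in\Sym^n_+$ and $Z\in\mathcal Z_k$. If $X$ is nonsingular and $X^{1/2}AX^{1/2}=\sum_j\beta_ju_ju_j^\top$ is a spectral decomposition with $\beta_1\ge\cdots\ge\beta_n$, then equality holds for
\begin{equation}\label{eq:Zk}
\textstyle Z_k:=X^{-1/2}\big(\sum_{j>k}(\beta_j)_+u_ju_j^\top\big)X^{-1/2}\in\mathcal Z_k\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z\in\mathcal Z_k$. By (F1), $\lambda_{k+1}(X^{1/2}(A-Z)X^{1/2})\le0$. So (F3) gives
\[
\lambda_{j+k}(X^{1/2}AX^{1/2})\le\lambda_j(X^{1/2}ZX^{1/2}),\qquad j=1,\ldots,n-k.
\]
The eigenvalues of $X^{1/2}ZX^{1/2}$ are nonnegative and sum to $Z\bullet X$. Hence $R_k(X)\le Z\bullet X$.

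For nonsingular $X$, the eigenvalues of $X^{1/2}(A-Z_k)X^{1/2}$ are $\beta_1,\ldots,\beta_k$ and $\min\{\beta_j,0\}$ for $j>k$. At most $k$ of them are positive, so $Z_k\in\mathcal Z_k$ by (F1). Clearly $Z_k\bullet X=R_k(X)$.

The set $\mathcal Z_k$ does not depend on $X$. On the positive-definite matrices, $R_k$ is thus a minimum of nondecreasing linear functions, so it is concave and nondecreasing. Both properties pass to $\Sym^n_+$ by continuity.
\end{proof}

\subsection{The relaxation}

\begin{definition}\label{def:Phi}
For $X\in\Sym^n_+$ and $\psi\in\R$, let $B_\psi(X):=X^{1/2}(C-\psi I)X^{1/2}$. For $\psi\ge0$, let
\[
y(X;\psi):=\lambda(B_\psi(X))_++\psi\mathbb I_t\,,\qquad
\Phi(X;\psi):=\phi_t(y(X;\psi)),\qquad
\Phi_*(X):=\inf_{\psi\ge0}\Phi(X;\psi).
\]
A vector argument $x\in\R^n_+$ stands for $X=\Diag(x)$. The \emph{indefinite factorization bounds} are
\[
z_\psi:=\max_{x\in\cX}\Phi(x;\psi)\qquad\text{and}\qquad z_*:=\max_{x\in\cX}\Phi_*(x).
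\]
\end{definition}

The function $\exp\Phi$ is continuous in $(C,X,\psi)$. So $\Phi_*$ is upper semicontinuous, and both maxima are attained. If $\psi\le\lambda_n$ and $F:=(C-\psi I)^{1/2}$, then $B_\psi(x)$ has the same spectrum as $F^\top\Diag(x)F$. In that case, $\Phi(x;\psi)=\phi_t(\lambda(F^\top\Diag(x)F)+\psi\mathbb I_t)$ is the objective of DDGFact$^+$, so our two uses of the symbol $z_\psi$ agree.

\begin{theorem}[Concavity and exactness]\label{thm:concave}
The functions $\Phi(\cdot\,;\psi)$, for all $\psi\ge0$, and $\Phi_*$ are concave and Loewner-nondecreasing on $\Sym^n_+$. If $x\in\cX$ is binary, with support $S$, then
\[
\textstyle\Phi_*(x)=\sum_{j=1}^t\log\lambda_j(C[S,S]).
\]
Consequently, $z\le z_*\le z_\psi$ for every $\psi\ge0$.
\end{theorem}

\begin{proof}
With $A:=C-\psi I$ in Lemma~\ref{lem:tail}, we have
\begin{equation}\label{eq:TR}
T_k(y(X;\psi))=(t-k)\psi+R_k(X),\qquad0\le k<t.
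\end{equation}
The tail sums have nonnegative coefficients in $L_g$. So $L_g(y(X;\psi))$ is concave and nondecreasing in $X$. By Lemma~\ref{lem:phi}($iii$), $\Phi(\cdot\,;\psi)$ and $\Phi_*$ are infima of such functions.

Now let $x$ be binary, and put $\mu_j:=\lambda_j(C[S,S])$. The eigenvalues of $B_\psi(x)$ are the numbers $\mu_j-\psi$ and $n-s$ zeros. Hence $y_j(x;\psi)=\max\{\mu_j,\psi\}$ for $j\le t$, and Lemma~\ref{lem:phi}($ii$) gives $\Phi(x;\psi)\ge\sum_{j\le t}\log\mu_j$. For $\psi=\mu_t$, we have $y(x;\psi)=(\mu_1,\ldots,\mu_t,0,\ldots,0)$, so equality holds.
\end{proof}

For $0<\alpha\le1$, we have $y(\alpha X;\psi)\ge\alpha\,y(X;\psi)$. We record the consequence
\begin{equation}\label{eq:scale}
\Phi_*(\alpha X)\ge\Phi_*(X)+t\log\alpha.
\end{equation}

\section{Monotonicity beyond the least eigenvalue}\label{sec:mono}

The monotonicity proofs in \citep{Li,MFLP} rest on a majorization lemma that assumes $\psi\le\lambda_n$. We replace it by the observation that one scalar function of $\psi$ controls all the tail sums.

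\begin{lemma}[Shift]\label{lem:shift}
Let $0\preceq X\preceq I$, and let $h_X(\psi):=t\psi+\tr(B_\psi(X)_+)$, which equals $T_0(y(X;\psi))$ for $\psi\ge0$. For $j\le t$, the function $y_j(X;\psi)$ is nondecreasing in $\psi$. Moreover, for $0\le\psi_1\le\psi_2$ and $0\le k<t$,
\[
T_k(y(X;\psi_2))-T_k(y(X;\psi_1))\le h_X(\psi_2)-h_X(\psi_1).
\]
\end{lemma}

\begin{proof}
For $j\le t$, we have $y_j(X;\psi)=\max\{\psi,\lambda_j(X^{1/2}CX^{1/2}+\psi(I-X))\}$. This is nondecreasing in $\psi$, because $I-X\succeq0$. The second claim follows from $T_k(y(X;\psi))=h_X(\psi)-\sum_{j\le k}y_j(X;\psi)$.
\end{proof}

\begin{theorem}[Extended monotonicity]\label{thm:mono}
Let $0\le\psi_1\le\psi_2\le\lambda_{n-\kappa}$, let $\sigma$ be the sum of the $s$ greatest diagonal entries of $C$, and let
\[
\textstyle\Delta:=\sum_{j=n-\kappa+1}^n\big(\min\{\psi_2,\lambda_j\}-\min\{\psi_1,\lambda_j\}\big)\ge0.
\]
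Then $\Phi(x;\psi_2)\le\Phi(x;\psi_1)-t\Delta/\sigma$ for every $x\in\cX$. Hence
\[
z_{\psi_2}\le z_{\psi_1}-t\Delta/\sigma.
\]
\end{theorem}

\begin{proof}
Let $D:=\Diag(x)$ and $a_j(\psi):=(-\lambda_j(B_\psi(D)))_+$. As $\tr B_\psi(D)=C\bullet D-s\psi$, we have
\[
\textstyle h_D(\psi)=C\bullet D-\kappa\psi+\sum_{j=1}^na_j(\psi).
\]
Each $a_j$ is $1$-Lipschitz, by (F3) and $0\preceq D\preceq I$. By (F1), it vanishes for $\psi\le\lambda_j$. Therefore
\[
a_j(\psi_2)-a_j(\psi_1)\le(\psi_2-\lambda_j)_+-(\psi_1-\lambda_j)_+\,.
\]
The right-hand side is zero for $j\le n-\kappa$. For each of the other $\kappa$ indices, we use $(\psi-\lambda_j)_+-\psi=-\min\{\psi,\lambda_j\}$. This yields $h_D(\psi_2)\le h_D(\psi_1)-\Delta$. The same inequality for the pair $(0,\psi_1)$ gives $h_D(\psi_1)\le h_D(0)=C\bullet D\le\sigma$. Now apply Lemma~\ref{lem:shift} and Lemma~\ref{lem:phi}($iv$), with $c:=\sigma$.
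\end{proof}

\begin{remark}
The choice $\psi_1=\lambda_n$, $\psi_2=\lambda_{n-\kappa}$ proves \eqref{eq:gain}. So $z_{\lambda_{n-\kappa}}$ is strictly less than the best DDGFact$^+$ bound whenever $\lambda_n$ has multiplicity less than $\kappa$. The theorem also adds information on $[0,\lambda_n]$, where $\Delta=\kappa(\psi_2-\psi_1)$. There, the decrease is always strict if $t<s$, whereas \citep{MFLP} obtain strictness under a condition on an optimal solution. As the inequality holds at each $x$, it survives variable fixing and side constraints.
\end{remark}

\begin{proposition}[Sharpness of the range]\label{prop:sharp}
(proof in Appendix) For all $1\le t\le s<n$, there is a positive-definite $C$ for which $z_\psi$ fails to be nonincreasing on $[0,\lambda_{n-\kappa-1}]$.
\end{proposition}

\section{Constructing dual certificates}\label{sec:dual}

Within B\&B, one needs rigorous bounds from approximate solutions. The eigenvalue decomposition that evaluates $\Phi$ also provides them.

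\begin{proposition}[Supergradient]\label{prop:super}
Let $\psi\ge0$, and let $\hat x\in\cX$ have positive components. Let $B_\psi(\hat x)=\sum_j\beta_ju_ju_j^\top$ be a spectral decomposition with $\beta_1\ge\cdots\ge\beta_n$. Form $p$ from $y:=y(\hat x;\psi)$, and put $g_j:=1/p_j$ for $j\le t$ and $g_j:=g_t$ for $j>t$. Let
\[
\textstyle d_i:=\frac1{\hat x_i}\sum_{j=1}^ng_j(\beta_j)_+(u_j)_i^2\,,\qquad i\in N.
\]
Then $\Phi(x;\psi)\le\Phi(\hat x;\psi)+d^\top(x-\hat x)$ for all $x\in\R^n_+$.
\end{proposition}

\begin{proof}
We have $\bar y\ge y_t>0$, because $\psi>0$ or else $\rank B_0(\hat x)=\rank C\ge t$. So $g$ is well defined. Take $Z_k$ from \eqref{eq:Zk}, with $A:=C-\psi I$ and $X:=\Diag(\hat x)$. By \eqref{eq:TR} and Lemmas~\ref{lem:phi}($iii$) and~\ref{lem:tail},
\[
\textstyle\Phi(x;\psi)\le\sum_{k=0}^{t-1}(g_{k+1}-g_k)\big((t-k)\psi+\diag(Z_k)^\top x\big)-\sum_{j=1}^t(1+\log g_j),
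\]
with equality at $x=\hat x$. The right-hand side is affine in $x$, with gradient $d$.
\end{proof}

Variable fixing now works as in \citep{PFL,MFLP}. Let $\tau$ be the $s$-th greatest component of $d$, and put $\nu:=(d-\tau\e)_+$, $\upsilon:=(\tau\e-d)_+$ and $\zeta:=\Phi(\hat x;\psi)-d^\top\hat x+\tau s+\e^\top\nu$. Then
\[
\Phi_*(x)\le\zeta-\upsilon^\top x-\nu^\top(\e-x),\qquad x\in\cX.
\]
So $z\le\zeta$. Given a lower bound ${\rm LB}\le z$, every optimal solution of \ref{GMESP} excludes $i$ if $\upsilon_i>\zeta-{\rm LB}$, and includes $i$ if $\nu_i>\zeta-{\rm LB}$.

The function $\Phi(x;\cdot)$ need not be convex. Still, it can be minimized to any accuracy over a grid whose size does not depend on $C$ or $n$.

\begin{proposition}[Searching over $\psi$]\label{prop:grid}
(proof in Appendix) Let $x\in\cX$ and $0<\delta<1$. Let $b$ be the value $\bar y$ associated with $y(x;0)$, and let
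\[
\textstyle\Psi:=\{0\}\cup\left\{\frac{\delta b}s(1+\delta)^i:i=0,1,\ldots,\left\lceil\frac{\log(s/\delta)}{\log(1+\delta)}\right\rceil\right\}.
\]
Then $\min_{\psi\in\Psi}\Phi(x;\psi)\le\Phi_*(x)-t\log(1-\delta)$.
\end{proposition}

At each positive $\hat x\in\cX$, Propositions~\ref{prop:super} and~\ref{prop:grid} produce an affine majorant of $\Phi_*$ that is tight to within $-t\log(1-\delta)$. This is the oracle that a cutting-plane method needs. Positivity is harmless: by monotonicity and \eqref{eq:scale}, replacing $x$ with $(1-\delta)x+\delta\frac sn\e$ lowers $\Phi_*$ by at most $-t\log(1-\delta)$.

\section{Comparison with the spectral bound}\label{sec:spectral}

DDGFact$^+$ and the spectral bound are incomparable for every $t$ \citep{MFLP}. A larger shift removes this phenomenon.

\begin{theorem}[Dominance over the spectral bound]\label{thm:spectral}
Let $v_1,\ldots,v_t$ be orthonormal eigenvectors of $C$ for $\lambda_1,\ldots,\lambda_t$. Let $\omega\ge0$ be the sum of the $n-s$ least of the numbers
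\[
\textstyle\theta_i:=\sum_{j=1}^t\big(1-\frac{\lambda_{t+1}}{\lambda_j}\big)(v_j)_i^2\,,\qquad i\in N.
\]
Then
\[
z_{\lambda_{t+1}}-\zS\le-\omega.
\]
If $\lambda_t>\lambda_{t+1}$ and $z<\zS$, then $\omega>0$.
\end{theorem}

\begin{proof}
Let $\psi:=\lambda_{t+1}$, $\Lambda:=\Diag(\lambda_1,\ldots,\lambda_t)$ and $F:=[v_1,\ldots,v_t](\Lambda-\psi I)^{1/2}$. Then $C-\psi I\preceq FF^\top$ and $F^\top F=\Lambda-\psi I$. For $x\in\cX$ and $D:=\Diag(x)$, we get $B_\psi(D)\preceq D^{1/2}FF^\top D^{1/2}$. Therefore $y(x;\psi)\le(\lambda(F^\top DF+\psi I),0)$ componentwise. By Lemma~\ref{lem:phi}($ii$),($iv$) and the concavity of $\ldet$,
\begin{align*}
\Phi(x;\psi)&\le\ldet\big(\Lambda-F^\top(I-D)F\big)\le\ldet\Lambda-(F\Lambda^{-1}F^\top)\bullet(I-D)\\
&\textstyle=\zS-\sum_{i\in N}(1-x_i)\theta_i\le\zS-\omega.
\end{align*}
The last step holds because $\e-x\in[0,1]^n$ has sum $n-s$.

Suppose that $\lambda_t>\lambda_{t+1}$ and $\omega=0$. Then $v_1,\ldots,v_t$ all vanish outside some set $S$ of size $s$. So $\lambda_1,\ldots,\lambda_t$ are eigenvalues of $C[S,S]$, and $z=\zS$.
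\end{proof}

\begin{remark}
For $\psi\ge\lambda_{t+1}$, (F1) gives $y_{t+1}(x;\psi)=0$. In this range, $\Phi(x;\cdot)$ is therefore nondecreasing, by Lemmas~\ref{lem:phi}($ii$) and~\ref{lem:shift}. Together with Theorem~\ref{thm:mono}, this places a best shift for each $x\in\cX$ in $[\lambda_{n-\kappa},\lambda_{t+1}]$. In particular, nothing is gained when $\rank C=t$. The two endpoints suffice for the guarantees so far: the maximum of the concave function $\min\{\Phi(x;\lambda_{n-\kappa}),\Phi(x;\lambda_{t+1})\}$ over $\cX$ is at most both $z_{\lambda_{n-\kappa}}$ and $\zS-\omega$.
\end{remark}

\begin{example}
Let $t=1$, $s=3$ and
$C=\left(\begin{smallmatrix}4&2&2&1\\2&4&1&2\\2&1&4&2\\1&2&2&4\end{smallmatrix}\right)$,
with eigenvalues $9,3,3,1$. This instance is used in \citep{MFLP} to show that the spectral bound can win: $z_{\lambda_n}=\log10$ and $\zS=\log9$. Here $\lambda_{n-\kappa}=3$ and $(C-3I)_+=\frac32\e\e^\top$. Taking this matrix as $Z$ in Lemma~\ref{lem:tail}, with $k=0$, we obtain $z_3\le\log(3+\frac92)=\log7.5$. The optimal value is $z=\log\frac{9+\sqrt{33}}2\approx\log7.37$.\hfill$\clubsuit$
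\end{example}

\section{Comparison with the extended-variable bounds}\label{sec:ext}

The smallest root gaps in the experiments of \citep{MFLP} come from the scaled glinx bound of \citep{PAFL}. We now compare $z_*$ with the whole family to which that bound belongs. Let
\begin{align*}
\cF&:=\{X\in\Sym^n:0\preceq X\preceq I,~\tr X=t\},\\
\cP_0&:=\{(x,X)\in\cX\times\cF:X\preceq\Diag(x)\},\\
\cP&:=\{(x,X)\in\cP_0:\|X[i,\cdot]\|_2\le x_i\text{ for all }i\in N\}.
\end{align*}

\begin{definition}
A function $G:\cF\to[-\infty,\infty)$ is \emph{admissible} if it is concave and upper semicontinuous, and $G(UU^\top)\ge\ldet(U^\top CU)$ for all $U\in\R^{n\times t}$ with $U^\top U=I$. We put $z_G:=\max\{G(X):(x,X)\in\cP\}$.
\end{definition}

We have $z\le z_G$: take for $U$ the $t$ leading eigenvectors of an optimal $C[S,S]$, padded with zeros. The scaled glinx, GNLP-Id and companion GNLP-Id bounds of \citep{PAFL} are the values $z_G$ for, respectively,
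\begin{align*}
G_\gamma(X)&:=\tfrac12\big(\ldet(\gamma CXC+I-X)-t\log\gamma\big)&&(\gamma>0),\\
G_{\max}(X)&:=\ldet(I+B_{\lambda_1}(X)/\lambda_1)+t\log\lambda_1\,,\\
G_{\min}(X)&:=\ldet(I+B_{\lambda_n}(X)/\lambda_n)+t\log\lambda_n&&(\text{if }\lambda_n>0).
\end{align*}
The last two determinants are written there as $\det(I\mp H^\top XH)$, with $HH^\top=I-C/\lambda_1$ and $HH^\top=C/\lambda_n-I$, which displays the concavity. All three functions are admissible. Indeed, let $P=UU^\top$. Then $\gamma CPC+I-P=QQ^\top$ for $Q:=\sqrt\gamma\,CP+I-P$, and $\det Q=\gamma^{t/2}\det(U^\top CU)$. Also, $I+B_\psi(P)/\psi=PCP/\psi+I-P$.

An infimum of admissible functions is admissible. We write $G_{\rm all}$ for the pointwise infimum of $G_{\max}$, $G_{\min}$ (when defined) and all the $G_\gamma$. Thus $z_{G_{\rm all}}$ dominates the three bounds, for every scaling factor $\gamma$.

\subsection{Dominance results}

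The link between the two settings is that a suitable shift does the work of the matrix variable.

\begin{lemma}[Lifting]\label{lem:lift}
Let $x\in[0,1]^n$ satisfy $\e^\top x\ge t$. There is $X\in\cF$ with $X\preceq\Diag(x)$ such that $\Phi_*(x)\le\Phi(X;\psi)$ for all $\psi\in[0,\lambda_n]$.
\end{lemma}

\begin{proof}
Let $D:=\Diag(x)$. For real $\psi$, we have
\[
h_D(\psi)=\max\{t\psi+B_\psi(D)\bullet Y:0\preceq Y\preceq I\}.
\]
This is a maximum of affine functions of $\psi$, with slopes $t-D\bullet Y$. So $h_D$ is convex. Its slope is $t-\e^\top x\le0$ on $(-\infty,\lambda_n)$ and $t$ on $(\lambda_1,\infty)$, so it has a global minimizer $\hat\psi\ge\lambda_n$. Put $B:=B_{\hat\psi}(D)$. The maximizers $Y$ at $\hat\psi$ form a compact convex set. By Danskin's theorem, their slopes make up the subdifferential of $h_D$ at $\hat\psi$. Hence some maximizer $Y$ has $D\bullet Y=t$.

Every maximizer acts as the identity on the eigenvectors of $B$ with positive eigenvalues, and it annihilates those with negative eigenvalues. So $Y^{1/2}BY^{1/2}=B_+$. Let $V:=D^{1/2}Y^{1/2}$ and $X:=VV^\top$. Then $0\preceq X\preceq D$, $\tr X=t$ and $V^\top(C-\hat\psi I)V=B_+$. By (F2), $B_{\hat\psi}(X)$ has the spectrum of $B_+$. Therefore $\Phi(X;\hat\psi)=\Phi(x;\hat\psi)\ge\Phi_*(x)$.

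For $0\le\psi\le\hat\psi$, we have $B_\psi(X)\succeq B_{\hat\psi}(X)\succeq0$, so $h_X(\psi)=C\bullet X$ does not depend on $\psi$. Lemmas~\ref{lem:shift} and~\ref{lem:phi}($iv$) give $\Phi(X;\hat\psi)\le\Phi(X;\psi)$.
\end{proof}

\begin{proposition}[Dominance]\label{prop:dom}~
\begin{enumerate}
\item[($i$)] If $\lambda_n>0$, then $z_*\le\max_{\cP_0}\Phi(X;\lambda_n)\le\max_{\cP_0}G_{\min}(X)$.
\item[($ii$)] If $G$ is admissible, then so is $G':=\min\{G,\Phi_*\}$, and $z\le z_{G'}\le\min\{z_G,z_*\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first inequality in ($i$) follows from Lemma~\ref{lem:lift}. For the second, let $\psi:=\lambda_n$, $\beta:=\lambda(B_\psi(X))\ge0$ and $f(a):=\log(1+a/\psi)$. Take the index $\iota$ of $y(X;\psi)$, and put $b:=\bar y-\psi=\sum_{j>\iota}\beta_j/(t-\iota)$. Then
\[
\textstyle\Phi(X;\psi)=t\log\psi+\sum_{j\le\iota}f(\beta_j)+(t-\iota)f(b).
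\]
For $j>\iota$, we have $0\le\beta_j\le b$. As $f$ is concave and $f(0)=0$, it follows that $(t-\iota)f(b)\le\sum_{j>\iota}f(\beta_j)$. So $\Phi(X;\psi)\le G_{\min}(X)$.

For ($ii$), note that $y_j(UU^\top;\psi)=\max\{\lambda_j(U^\top CU),\psi\}$ for $j\le t$. So $\Phi_*$ is admissible, by Lemma~\ref{lem:phi}($ii$) and Theorem~\ref{thm:concave}. That theorem also gives $\Phi_*(X)\le\Phi_*(x)\le z_*$ on $\cP$.
\end{proof}

By ($i$), $z_*$ dominates the companion GNLP-Id bound without its norm constraints, although $z_*$ uses no matrix variable. Part ($ii$) is an instance of mixing, in the sense of \citet{CFLL}. With $G=G_{\rm all}$, it yields one convex relaxation that dominates DDGFact$^+$, the spectral bound and the three bounds above.

\subsection{Worst-case comparison}

We first limit how far any admissible bound can lie below $z_*$. The tool is the expected projector onto a Gaussian subspace, an object familiar from randomized linear algebra; see, e.g., \citep{DR}.

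\begin{lemma}[Gaussian projection]\label{lem:gauss}
(proof in Appendix) Let $m:=3t+2$, and let $X\in\cF$ satisfy $X\preceq\frac tmI$. There is $X'\in\cF$ with $X'\preceq\frac m{2t}X$ such that every admissible $G$ satisfies
\[
G(X')\ge\Phi(X;0)-\tfrac32t+\tfrac18.
\]
\end{lemma}

\begin{theorem}[Comparison with all admissible bounds]\label{thm:universal}
For every admissible $G$, we have $z_*\le z_G+3t$.
\end{theorem}

\begin{proof}
We begin with the counting argument of \citep{Nikolov}. Let $x\in\cX$ and $y:=y(x;0)$. The $t$-th elementary symmetric polynomial $e_t$ is Schur-concave on $\R^n_+$. By Lemma~\ref{lem:phi}($i$),
\[
\exp\Phi(x;0)=e_t(p,0)\le e_t(y)=\sum_{|R|=t}\det C[R,R]\prod_{i\in R}x_i\le\exp(z)\,\frac{s^t}{t!}\,.
\]
Here $\ldet C[R,R]\le z$ by interlacing, after extending $R$ to a set of size $s$. Hence
\begin{equation}\label{eq:nik}
z_0\le z+t\log(s/t)+t.
\end{equation}
Let $m:=3t+2$. If $s<m$, then $s/t<5$, and \eqref{eq:nik} gives $z_*\le z_0\le z+3t\le z_G+3t$.

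Now let $s\ge m$. Let $x$ attain $z_*$, and put $D:=\Diag(x)$. The vector $\frac tmx$ has sum at least $t$. By Lemma~\ref{lem:lift} and \eqref{eq:scale}, there is $X\in\cF$ with $X\preceq\frac tmD$ and $\Phi(X;0)\ge z_*-t\log(m/t)$. Lemma~\ref{lem:gauss} then gives $X'\in\cF$ with $X'\preceq\frac12D$ and
\[
G(X')\ge z_*-t\log(3+2/t)-\tfrac32t+\tfrac18\ge z_*-3t.
\]
The last step uses $\log5<\frac{13}8$ if $t=1$, and $\log4<\frac32$ if $t\ge2$.

It remains to complete $X'$ to a point of $\cP$. Write $X'=D^{1/2}YD^{1/2}$, where $0\preceq Y\preceq\frac12I$ and the rows and columns of $Y$ vanish outside the support of $x$. Let $r_i:=\|X'[i,\cdot]\|_2$. Then $r_i\le1$, $r_i=0$ if $x_i=0$, and
\[
\textstyle\sum_{i:\,x_i>0}r_i^2/x_i=\tr(D^{1/2}Y^2D^{1/2})\le\frac12\tr X'=\frac t2\,.
\]
By the Cauchy--Schwarz inequality, $\sum_ir_i\le\sqrt{st/2}\le s/2$. So the numbers $\max\{x_i/2,r_i\}$ lie in $[0,1]$ and have sum at most $s$. Increasing them as necessary gives $x'\in\cX$ with $(x',X')\in\cP$. Thus $z_G\ge G(X')$.
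\end{proof}

When $t<s$, there is no inequality in the opposite direction.

\begin{theorem}[Simultaneous separation]\label{thm:separation}
Let $1\le t<s$, $\varepsilon>0$ and $K>0$. There are $n>s$ and a positive-definite $C$ of order $n$ such that
\[
z_*\le z+\varepsilon,\qquad z_{\lambda_n}\ge z_*+t\log(s/t)-\varepsilon,\qquad\min\{\zS,z_{G_{\rm all}}\}\ge z_*+K.
\]
\end{theorem}

\begin{proof}
For $\delta>0$ and an integer $M\ge1$, let $u:=(1,0,\ldots,0)^\top$ and $u':=(0,\delta,\ldots,\delta)^\top$ in $\R^{M+1}$. Put $v:=u+u'$ and $\rho:=\|v\|_2^2=1+M\delta^2$. Let $C$ be block diagonal, with $s$ blocks equal to $vv^\top+\delta I$. Then $\lambda_1=\cdots=\lambda_s=\rho+\delta$ and $\lambda_n=\delta$. Let $S$ consist of the first index of each block, and let $\hat x$ be its characteristic vector. As $C[S,S]=(1+\delta)I$, we have $z\ge0$.

1. \emph{The new bound.} Take $\psi:=1+2\delta$. We have $vv^\top\preceq(1+\delta)uu^\top+(1+1/\delta)u'u'^\top$. So $C-\psi I\preceq Z$, where $Z\succeq0$ has the blocks $(1+1/\delta)u'u'^\top$. The diagonal entries of $Z$ are at most $\delta(1+\delta)$. Lemma~\ref{lem:tail} with $k=0$ and Lemma~\ref{lem:phi}($ii$) give
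\begin{equation}\label{eq:sep}
0\le z\le z_*\le z_\psi\le t\log\big(1+2\delta+\tfrac st\delta(1+\delta)\big).
\end{equation}

2. \emph{DDGFact$^+$ and the spectral bound.} As $y(\hat x;\delta)\ge\mathbb I_s$, we have $z_{\lambda_n}\ge\phi_t(\mathbb I_s)=t\log(s/t)$. Also, $\zS\ge t\log\rho$.

3. \emph{The extended-variable bounds.} Let $a:=t/s<1$ and $X:=a\Diag(\hat x)$, so that $(\hat x,X)\in\cP$. Direct evaluation gives
\begin{align*}
G_{\min}(X)&=s\log(1+a/\delta)+t\log\delta\ge s\log a+\kappa\log(1/\delta),\\
G_{\max}(X)&\ge s\log(1-a)+t\log\rho.
\end{align*}
The matrix $C^2[S,S]$ is diagonal, with diagonal entries at least $\rho$. Using $(I-X)^{-1}\succeq I$, we get
\begin{align*}
\ldet(\gamma CXC+I-X)&=\ldet(I-X)+\ldet\big(I+\gamma X^{1/2}C(I-X)^{-1}CX^{1/2}\big)\\
&\ge s\log(1-a)+s\log(1+\gamma a\rho)\ge s\log(1-a)+t\log(\gamma a\rho).
\end{align*}
So $2G_\gamma(X)\ge s\log(1-a)+t\log(a\rho)$ for every $\gamma>0$.

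4. \emph{Choice of parameters.} Choose $\delta$ so small that the right-hand side of \eqref{eq:sep} is at most $\varepsilon$ and $G_{\min}(X)\ge K+\varepsilon$. Neither condition involves $M$. Then choose $M$ so large that the lower bounds on $\zS$, $G_{\max}(X)$ and $G_\gamma(X)$ are at least $K+\varepsilon$.
\end{proof}

Taking $K\ge t\log(s/t)$, we see that $z_*$ can lie below all of $z_{\lambda_n}$, $\zS$ and $z_{G_{\rm all}}$ by $t\log(s/t)-\varepsilon$. So can the mixed bound of Proposition~\ref{prop:dom}($ii$). By \eqref{eq:nik} and $z_{\lambda_n}\le z_0$, no valid bound lies below $z_{\lambda_n}$ by more than $t\log(s/t)+t$.

\section{Outlook}\label{sec:outlook}

Our results are theoretical, and the effect of larger shifts on B\&B running times remains to be measured. We have not optimized the constant in Theorem~\ref{thm:universal}. Theorems~\ref{thm:universal} and~\ref{thm:separation} cover glinx with a scalar scaling factor; we leave open a comparison with the generalized scaling of \citep{PAFL}, and the use of such scaling together with an indefinite shift.

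\appendix
\section{Postponed proofs}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $q:=\kappa+2\le n$. Let $C$ be block diagonal, with the all-ones block of order $q$ and the identity block of order $n-q$. Its rank is $n-\kappa-1\ge t$, and $\lambda_{n-\kappa-1}\ge1$. We exhibit $\psi\in[0,1)$ with $z_\psi<z_1$. By continuity, this inequality persists for $C+\varepsilon I$ with small $\varepsilon>0$, which proves the proposition.

Let $t=1$, so that $q=s+1$. As $C$ has unit diagonal, $z_0=\log s$. The point equal to $s/q$ on the first block and to zero elsewhere gives $z_1\ge\log(1+s^2/(s+1))>\log s$.

Let $t\ge2$, so that $q\le s$. A binary point whose support contains the first block has $y(x;1)=(q,1,\ldots,1,0,\ldots,0)$, with $t$ nonzero components. So $z_1\ge\log q$. Take $\psi:=q/(q+1)$. By concavity and symmetry, $z_\psi$ is attained at some $x$ with a constant value $a$ on the first block. For $y:=y(x;\psi)$, we have
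\[
T_0(y)=t\psi+a(q-\psi)+(1-\psi)(s-aq),\qquad y_1\ge\psi+a(q-\psi).
\]
With the weights $g_1=1/q$ and $g_2=\cdots=g_t=1$, we have $L_g(y)=T_0(y)-(1-1/q)y_1-t+\log q$. Hence
\[
z_\psi\le\frac{\psi+a(q-\psi)}q+(t-1)\psi+(1-\psi)(s-aq)-t+\log q.
\]
The coefficient of $a$ is $1-\psi/q-q(1-\psi)=0$. Setting $a=1$ and using $s-q=t-2$, we obtain $z_\psi\le\log q-(1-\psi)<z_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
If $b=0$, then $\Phi(x;0)=-\infty$, and the claim holds. Let $b>0$ and $\psi\ge0$. We find $\psi'\in\Psi$ with $\Phi(x;\psi')\le\Phi(x;\psi)-t\log(1-\delta)$.

If $\psi\ge b$, then Lemma~\ref{lem:shift} gives $y_j(x;\psi)\ge\max\{y_j(x;0),b\}$ for $j\le t$. By Lemma~\ref{lem:phi}($ii$), $\Phi(x;\psi)\ge\Phi(x;0)$, so we take $\psi'=0$.

Next, let $\psi\le\delta b/s$. The differences $\lambda_j(B_0(x))-\lambda_j(B_\psi(x))$ are nonnegative, and they sum to $s\psi\le\delta b$. For $k<t$, Lemma~\ref{lem:phi}($i$) gives $b\le T_k(y(x;0))$. Therefore
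\[
T_k(y(x;\psi))\ge T_k(y(x;0))-\delta b\ge(1-\delta)T_k(y(x;0)).
\]
So $\Phi(x;\psi)\ge\Phi(x;0)+t\log(1-\delta)$, and again we take $\psi'=0$.

In the remaining case, some $\psi'\in\Psi$ lies in $[\psi,(1+\delta)\psi]$. As $B_{\psi'}(x)\preceq B_\psi(x)$, we have $y(x;\psi')\le(1+\delta)y(x;\psi)$. The claim follows from $\log(1+\delta)\le-\log(1-\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $W\in\R^{n\times t}$ have independent standard normal entries, with rows $w_1^\top,\ldots,w_n^\top$. We use two facts about Wishart matrices \citep[Ch.~3]{Muirhead}. First,
\[
\textstyle\E\tr\big(\sum_{j\le r}w_jw_j^\top\big)^{-1}=t/(r-t-1)\qquad\text{for }r\ge t+2.
\]
Second, $\det(\sum_{j\le t}w_jw_j^\top)$ is distributed as a product of independent variables $\chi^2_1,\ldots,\chi^2_t$.

The hypotheses force $\rank X\ge m$. So $V:=X^{1/2}W$ has rank $t$ almost surely. Put
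\[
U:=V(V^\top V)^{-1/2},\qquad X':=\E\,UU^\top\in\cF.
\]

1. \emph{The bound on $X'$.} By rotational invariance, we may assume in this step that $X=\Diag(\xi)$. Changing the sign of a row of $W$ preserves its distribution, so $X'$ is diagonal. Dropping the $i$-th term from $V^\top V=\sum_j\xi_jw_jw_j^\top$ and using independence, we get
\[
\textstyle X'_{ii}=\xi_i\,\E\,w_i^\top(V^\top V)^{-1}w_i\le\xi_i\,\E\tr\big(\sum_{j\ne i}\xi_jw_jw_j^\top\big)^{-1}.
\]
The vector $(\frac mt\xi_j)_{j\ne i}$ lies in $[0,1]^{n-1}$ and has sum at least $m-1$. It is therefore at least, componentwise, some convex combination of binary vectors with exactly $m-1$ ones. The trace of the inverse is convex and nonincreasing on the positive-definite matrices. Hence the first fact, with $r=m-1$, gives
\[
X'_{ii}\le\xi_i\cdot\frac mt\cdot\frac t{m-t-2}=\frac m{2t}\,\xi_i\,.
\]

2. \emph{The bound on $G(X')$.} We may assume that $\Phi(X;0)$ is finite. By Jensen's inequality and admissibility,
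\[
G(X')\ge\E\ldet(U^\top CU)=\E\ldet(W^\top B_0(X)W)-\E\ldet(W^\top XW).
\]
The last expectation is finite, because $\rank X\ge t$. It is at most $\ldet\E\,W^\top XW=t\log t$.

Let $y:=\lambda(B_0(X))=y(X;0)$. By rotational invariance, the other expectation equals $\E\ldet(\sum_jy_jw_jw_j^\top)$, which is a symmetric concave function of $y$. By Lemma~\ref{lem:phi}($i$), $y$ is a convex combination of permutations of $(p,0)$. With the second fact, this gives
\[
\textstyle\E\ldet(W^\top B_0(X)W)\ge\E\ldet\big(\sum_{j\le t}p_jw_jw_j^\top\big)=\Phi(X;0)+\sum_{j=1}^t\E\log\chi^2_j\,.
\]
We have $\E\log\chi_j^2=\log2+\Gamma'(j/2)/\Gamma(j/2)$. This exceeds $-1.271$ for $j=1$. For $j\ge2$, it exceeds $\log(j-1)$, by the standard bound $\Gamma'(a)/\Gamma(a)>\log(a-\frac12)$ for $a>\frac12$. Stirling's bound $\log((t-1)!)\ge(t-\frac12)\log t-t+0.918$ and the inequality $\log t\le t-1$ now yield
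\[
\textstyle\sum_{j=1}^t\E\log\chi_j^2-t\log t\ge-t-\frac12\log t-0.353\ge-\frac32t+\frac18\,.\qedhere
\]
\end{proof}

\end{document}
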